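# The Critical Learning Rate of Fixed Mini-Batch Gradient Descent in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fixed mini-batch gradient descent (FMGD) splits a sample once into $M$ mini-batches of size $n$ and cycles through them. We ask how large its learning rate $\alpha$ can be when the dimension $p$ is comparable to $n$. For linear regression with Gaussian predictors, we find the exact asymptotic convergence factor for an arbitrary covariance matrix and any $p<Mn$. For isotropic predictors with $p/n\to\gamma$, the algorithm converges below, and diverges above, the smallest positive solution of
$$\frac{\alpha(1+\gamma)}2=\frac{1+s^{M+1}}{1+s^{M-1}},\qquad s=\frac{\alpha|1-\gamma|}{2}.$$
Just below this threshold, every single update has operator norm larger than one. When $p=n$, two fixed mini-batches are already as stable as an unlimited supply of fresh data. The function that decides convergence also gives the prediction risk, which need not blow up before the algorithm diverges.

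## 1. INTRODUCTION

Large datasets are often partitioned once and then read in the same order in every epoch. Qi, Wang and Wang (2023) call the resulting algorithm FMGD. For linear regression, they write it as a linear dynamic system and distinguish three questions: whether the system has a stable solution, whether the algorithm reaches it, and how efficient it is. For fixed $p$, they obtain convergence with high probability whenever $\alpha<2/\lambda_1$, where $\lambda_1$ is the largest eigenvalue of the predictor covariance.

This condition rests on every mini-batch covariance matrix being close to the population one. That fails once $p$ is comparable to $n$, even if the whole sample is much larger than $p$. We therefore ask: *at exactly which learning rate does FMGD stop converging, and does the quality of its stable solution give any warning?*

Earlier work on stability falls into two groups. The first draws a new mini-batch independently at each step. Second moments then obey a closed recursion, and sharp thresholds are known (Paquette et al., 2021; Lee et al., 2022; Valeyre, 2026). The second group treats data reuse. Worst-case analyses give sufficient step-size conditions (Gürbüzbalaban et al., 2019; Mishchenko et al., 2020). Lok et al. (2024) study the mean iterate under reshuffling, give a sufficient condition for two batches, and compute a high-dimensional spectrum numerically. De Sa et al. (2026) find the loss decay of shuffle-once SGD for square isotropic designs, with batch size one and unit step. We know of no earlier sharp threshold for fixed mini-batches in high dimensions.

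The difficulty is that one epoch multiplies the error by a product of non-commuting, indefinite random matrices, and the same product is reused. Convergence depends on its spectral radius, which norm bounds do not capture. Limit theorems are available for the eigenvalues of polynomials in random matrices (Cook et al., 2020; Han, 2026a,b), and for the spectral radius in the GUE case (Collins et al., 2026). They describe the limit through an operator, whose spectral radius must still be found. Our approach is to insert a complex parameter into the system matrix of Qi et al. and factorize its free counterpart explicitly. We then transfer the result to real rectangular designs with arbitrary covariance.

We make three contributions. First, we determine the convergence factor of FMGD from one scalar equation. Second, we obtain the critical learning rate in closed form for isotropic predictors. Third, we determine when the risk explodes at that rate. Section 2 sets up the problem, Section 3 states the results, Section 4 evaluates the threshold, and Section 5 concludes. All proofs are in the Appendix.

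## 2. FIXED MINI-BATCH GRADIENT DESCENT

### 2.1. A High-Dimensional Regression Setup

Let $Y_i=X_i^\top\theta+\varepsilon_i$ for $1\le i\le N$. The $X_i$ are independent $N(0,\Sigma)$ vectors, and $\Sigma$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_p>0$. The errors are i.i.d., independent of the predictors, with mean zero and variance $\sigma_\varepsilon^2>0$. The sample is split, independently of the data, into $M\ge2$ mini-batches $(\mathbb X_m,\mathbb Y_m)$ of size $n=N/M$. We assume $p<N$ and write $\gamma=Mp/N=p/n\in(0,M)$.

Limits are taken as $n\to\infty$ with $M$ fixed. The quantities $p$, $\Sigma$ and $\alpha>0$ may vary arbitrarily with $n$, subject to $\alpha,\lambda_1\le K_0$. The letter $K$ denotes constants depending only on $M$ and $K_0$, and $K_\delta$ may also depend on $\delta$.

### 2.2. The Linear Dynamic System

Put $\widehat\Delta^{(m)}=I-\alpha\mathbb X_m^\top\mathbb X_m/n$. The FMGD update is
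$$\widehat\theta^{(t,m)}=\widehat\Delta^{(m)}\widehat\theta^{(t,m-1)}+\alpha\mathbb X_m^\top\mathbb Y_m/n,\qquad \widehat\theta^{(t,0)}=\widehat\theta^{(t-1,M)}.$$
With $\rho(\cdot)$ the spectral radius, define the convergence factor per update as
$$\widehat\varrho=\rho\big(\widehat\Delta^{(M)}\cdots\widehat\Delta^{(1)}\big)^{1/M}.$$
If $\widehat\varrho<1$, then $\widehat\theta^{(t,m)}$ converges geometrically to the stable solution $\widehat\theta^{(m)}$ from every initial value. If $\widehat\varrho>1$, the iterates are unbounded for all initial values outside a proper affine subspace.

Let $\widehat A=n^{-1/2}\operatorname{diag}(\mathbb X_1,\dots,\mathbb X_M)$. Let $\Pi$ be the cyclic block shift, $(\Pi u)_m=u_{m+1}$, with indices modulo $M$. For $z\in\mathbb C$, define
$$\widehat\Omega(z)=z\Pi-I+\alpha\widehat A^\top\widehat A=\Pi(zI-\widehat T),\qquad \widehat T=\Pi^{-1}(I-\alpha\widehat A^\top\widehat A).$$
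The matrix $\widehat T^M$ is block diagonal, and its blocks are the cyclic rotations of the epoch product. Hence $\widehat\varrho=\rho(\widehat T)$ is the largest $|z|$ at which $\widehat\Omega(z)$ is singular.

Up to a column permutation, $\widehat\Omega(1)$ is the system matrix of Qi et al. With $u_m=\widehat\theta^{(m-1)}-\theta$ and $\mathcal E$ the error vector, the stable solution satisfies
$$\widehat\Omega(1)u=\alpha n^{-1/2}\widehat A^\top\mathcal E.\tag{2.1}$$

### 2.3. Two Benchmarks

Take $\Sigma=I$. By the Marchenko–Pastur edge, a single update is asymptotically nonexpansive up to $\alpha=2/(1+\sqrt\gamma)^2$.

If instead every step uses a fresh mini-batch, then $\mathbb E\|\widehat\Delta^{(m)}v\|^2=\{(1-\alpha)^2+\alpha^2(p+1)/n\}\|v\|^2$. The limiting mean-square factor is thus $(1-\alpha)^2+\alpha^2\gamma$, and the threshold is $2/(1+\gamma)$.

## 3. THEORETICAL PROPERTIES

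### 3.1. An Effective Learning Rate

Let $\omega$ range over the $M$-th roots of unity and $j$ over $1,\dots,p$. For $z,\beta\in\mathbb C$, put
$$\phi_{\omega j}=\frac{\beta\lambda_j}{z\omega-1+\beta\lambda_j},\qquad \Lambda=\frac1N\sum_{\omega,j}|\phi_{\omega j}|^2 .$$
Call $(z,\beta)$ *admissible* if all denominators are nonzero and
$$1-\frac\beta\alpha=\frac1N\sum_{\omega,j}\phi_{\omega j}.\tag{3.1}$$
This forces $\beta\ne0$. One can read $\beta$ as the learning rate after the feedback from data reuse is taken into account.

Call $z$ *regular* if some admissible pair $(z,\beta)$ has $\Lambda<1$, and *critical* if some admissible pair has $\Lambda=1$. Define
$$\varrho=\sup\{|z|:\ z\text{ is critical}\}.$$
These definitions make sense for any real $N>p$. Equation (3.1) has the form of the Silverstein–Bai (1995) equation. The condition $\Lambda<1$ is an $L^2$ criterion of the kind that describes Brown measures (Haagerup and Larsen, 2000; Zhong, 2021).

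**Proposition 1.**

*(a) At a regular $z$, exactly one admissible $\beta=\beta(z)$ has $\Lambda\le1$. The regular set is open and $\beta(z)$ is analytic on it.*

*(b) The supremum $\varrho$ is attained, and $0<\varrho\le K$. Every $|z|>\varrho$ is regular, with $\Lambda(z)\le(\varrho/|z|)^2$. If $|z|\ge\varrho+\delta$, then $|z\omega-1+\beta(z)\lambda_j|\ge1/K_\delta$ for all $\omega,j$.*

*(c) $\varrho$ is continuous in $(\alpha,N)$.*

The proof is in Appendix A.1.

### 3.2. Numerical Convergence

**Theorem 1 (Convergence Factor).** *As $n\to\infty$, $\widehat\varrho-\varrho\to0$ in probability.*

The proof is in Appendices A.2 and A.3. The theorem is two-sided. With probability tending to one, FMGD converges if $\limsup\varrho<1$ and diverges if $\liminf\varrho>1$. No lower bound on $\lambda_p$ or $p/n$ is needed, and no limiting spectrum is assumed, so spiked covariances are included. Two explicit bounds follow from the definition of $\varrho$.

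**Proposition 2.** *We have $\varrho\le\max_j|1-\alpha\lambda_j|+\alpha\lambda_1(2\sqrt\gamma+\gamma)$. Conversely, $\varrho\le1$ requires*
$$\frac{\alpha^2}{n}\sum_{j=1}^p\lambda_j^2\sum_{k=0}^{M-1}(1-\alpha\lambda_j)^{2k}\le1 .$$

The proof is in Appendix A.1. By the first bound, the condition $\alpha<2/\lambda_1$ remains sufficient when $p=o(n)$, provided every $\alpha\lambda_j$ stays away from $0$ and $2$. By the second, the whole spectrum matters when $p$ is comparable to $n$.

### 3.3. The Critical Learning Rate

For $\Sigma=I$, the definitions depend on $(p,N)$ only through $\gamma$, and the threshold can be solved for.

**Theorem 2 (Critical Learning Rate).** *Let $\Sigma=I$ and $0<\gamma<M$. The equation*
$$\frac{\alpha(1+\gamma)}2=\frac{1+s^{M+1}}{1+s^{M-1}},\qquad s=\frac{\alpha|1-\gamma|}2,\tag{3.2}$$
*has a unique solution $\alpha_c$ in $(0,2/(1+\gamma)]$. We have $\varrho<1$, $\varrho=1$ or $\varrho>1$ according as $\alpha<\alpha_c$, $\alpha=\alpha_c$ or $\alpha>\alpha_c$. Moreover, for every $\alpha$,*
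$$\varrho^2\ge(1-\alpha)^2+\alpha^2\gamma.\tag{3.3}$$
*Consequently, if $\alpha$ is fixed and $p/n\to\gamma$, then with probability tending to one FMGD converges when $\alpha<\alpha_c$ and diverges when $\alpha>\alpha_c$.*

The proof is in Appendix A.4. It also shows that $\alpha_c$ increases strictly with $M$ when $\gamma\ne1$, and that
$$\alpha_c>\frac{2}{(1+\sqrt\gamma)^2},\qquad 0\le1-\frac{\alpha_c(1+\gamma)}2\le\Big(\frac{|1-\gamma|}{1+\gamma}\Big)^{M-1}.\tag{3.4}$$

We draw three conclusions. First, there is always a range of learning rates in which each update expands some direction and yet FMGD converges. Second, by (3.3), reusing isotropic data is never asymptotically faster than drawing fresh data, although the loss in stability decays exponentially in $M$. Third, when $\gamma=1$ there is no loss in stability: $\alpha_c=1$ for every $M\ge2$.

### 3.4. Statistical Efficiency near the Threshold

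Define the prediction risk of the stable solution as $\widehat R_m=\mathbb E\{\|\Sigma^{1/2}(\widehat\theta^{(m)}-\theta)\|^2\mid X_1,\dots,X_N\}$.

**Theorem 3 (Prediction Risk).** *Suppose that $z=1$ is regular and that, for some fixed $\delta>0$, $\Lambda(1)\le1-\delta$ and $|\omega-1+\beta(1)\lambda_j|\ge\delta$ for all $\omega,j$. This holds for large $n$ whenever $\limsup\varrho<1$. Then the stable solution exists with probability tending to one, and for each $m$,*
$$\widehat R_m-R\to0\ \text{ in probability},\qquad R=\sigma_\varepsilon^2\frac{\Lambda(1)}{1-\Lambda(1)} .$$

The proof is in Appendix A.5. Numerical convergence requires $\Lambda<1$ on and outside the unit circle, whereas the risk involves only the point $z=1$. The two can therefore fail at different learning rates.

**Theorem 4 (Risk at the Threshold).** *Let $\Sigma=I$.*

*(a) If $\gamma=1$, or if $\gamma<1$ and $M$ is even, then $R\to\infty$ as $\alpha\uparrow\alpha_c$.*

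*(b) In all other cases, $z=1$ is regular and $R$ is bounded for $\alpha$ in a neighborhood of $\alpha_c$.*

The proof is in Appendix A.6. In case (b) the risk gives no warning. Slightly above $\alpha_c$, the stable solution exists and has bounded risk, but the algorithm moves away from it exponentially fast.

## 4. NUMERICAL ILLUSTRATION

Table 1 lists solutions of (3.2), together with the two benchmarks. These are evaluations of the formulas, not simulations. The fixed-$p$ condition would allow any $\alpha<2$ in every row.

**Table 1.** Critical learning rates for $\Sigma=I$.

| $\gamma$ | Single update | $M=2$ | $M=3$ | $M=5$ | Fresh data |
|---|---|---|---|---|---|
| 0.1 | 1.154 | 1.393 | 1.509 | 1.630 | 1.818 |
| 0.5 | 0.686 | 1.072 | 1.229 | 1.319 | 1.333 |
| 1.0 | 0.500 | 1.000 | 1.000 | 1.000 | 1.000 |
| 1.5 | 0.404 | 0.686 | 0.772 | 0.799 | 0.800 |

For $M=2$, equation (3.2) gives $2/\alpha_c=1+\sqrt{2\gamma-\gamma^2}$ when $\gamma\le1$, and $2/\alpha_c=\gamma+\sqrt{2\gamma-1}$ when $\gamma\ge1$.

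The first value can be checked independently. With $W_m=\mathbb X_m^\top\mathbb X_m/n$ and $p<n$,
$$I-\widehat\Delta^{(2)}\widehat\Delta^{(1)}=\alpha W_2(W_1^{-1}+W_2^{-1}-\alpha I)W_1 .$$
So the epoch product has eigenvalue one exactly when $2/\alpha$ is an eigenvalue of the harmonic mean of $W_1$ and $W_2$. Lodhia (2019, Theorem 2.1) computed the upper spectral edge of this mean in the complex Gaussian case, and it equals $1+\sqrt{2\gamma-\gamma^2}$.

## 5. CONCLUDING REMARKS

One function $\Lambda$ determines both the convergence factor and the risk of FMGD in high dimensions, and for isotropic predictors it yields an algebraic threshold.

Several questions remain. Our proofs use Gaussian predictors and a fixed number of mini-batches. Formula (3.2) and inequality (3.3) are proved only for isotropic predictors. For general $\Sigma$, we do not know whether the stable learning rates form an interval. Finally, Theorem 1 does not decide convergence when $\varrho\to1$.

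## APPENDIX

### A.1. Proofs of Propositions 1 and 2

*Bounds.* For an admissible pair with $\Lambda\le1$, equation (3.1) and the Cauchy–Schwarz inequality give
$$|\beta-\alpha|\le\alpha\sqrt\gamma.\tag{A.1}$$
If $\Lambda=1$, some $|\phi_{\omega j}|$ is at least $\gamma^{-1/2}$. Then $|z\omega-1+\beta\lambda_j|\le\sqrt\gamma\,|\beta|\lambda_j$. Together with (A.1), this proves the first bound of Proposition 2, and hence $\varrho\le K$.

*Closure.* Take admissible pairs $(z_k,\beta_k)$ with $\Lambda_k\le1$ and $z_k\to z$. The parameters $(\alpha_k,N_k)$ may vary, with limit $\alpha>0$, $N>p$. By (A.1), we may pass to a subsequence with $\beta_k\to\beta$. We claim that $(z,\beta)$ is admissible, with $\Lambda=\lim\Lambda_k$.

If $\beta\ne0$, the bound $|\phi_{\omega j}|\le\sqrt{N_k}$ keeps the denominators away from zero, and the claim follows. Suppose $\beta=0$. At most one $\omega$ satisfies $z\omega=1$, so all but at most $p$ of the $\phi_{\omega j}$ tend to zero. By (3.1), the sum of the remaining ones tends to $N$. Cauchy–Schwarz then gives $\liminf\Lambda_k\ge N/p>1$, a contradiction.

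*Part (a).* Dividing (3.1) by $\beta$ gives
$$\frac1\beta-\frac1\alpha-\frac1N\sum_{\omega,j}\frac{\lambda_j}{z\omega-1+\beta\lambda_j}=0 .$$
Subtracting this equation for two solutions $\beta,\beta'$ yields $(\beta-\beta')(1-N^{-1}\sum\phi_{\omega j}\phi'_{\omega j})=0$. If $\Lambda<1$ and $\Lambda'\le1$, the second factor is nonzero, so $\beta=\beta'$. In particular, no point is both regular and critical.

The $\beta$-derivative of the left side is $-\beta^{-2}(1-N^{-1}\sum\phi_{\omega j}^2)$, which is nonzero when $\Lambda<1$. The implicit function theorem gives openness and analyticity. It also shows that regularity persists under small changes of $(\alpha,N)$.

*Part (b).* Set $\varrho=0$ if there is no critical point. Apply the implicit function theorem to (3.1) in the variable $1/z$, at $1/z=0$ and $\beta=\alpha$. It shows that all large $z$ are regular and that $\beta(z)$ is analytic at infinity, with $\beta(\infty)=\alpha$.

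In the connected set $\{|z|>\varrho\}$, the regular points form a nonempty open subset. This subset is also relatively closed, by closure and the absence of critical points. So every $|z|>\varrho$ is regular.

The vector $N^{-1/2}(\phi_{\omega j}(z))$ is analytic there, has norm below one, and vanishes at infinity. The Schwarz lemma gives $\Lambda(z)\le(\varrho/|z|)^2$. Since $\Lambda(z)>0$, we get $\varrho>0$. By closure, the supremum is attained.

Next, $f(z)=(z\omega-1+\beta(z)\lambda_j)/(z\omega)$ is analytic and has no zeros on $|z|>\varrho+\delta/2$, including infinity. There $|f|\le K_\delta$, and $f(\infty)=1$. Harnack's inequality for the nonnegative harmonic function $\log(K_\delta/|f|)$ bounds $|f|$ from below on $|z|\ge\varrho+\delta$. This proves the last assertion of (b).

*Part (c).* Upper semicontinuity follows from closure and the bound on critical points. For lower semicontinuity, suppose $\varrho_k\le r$ along a convergent sequence of parameters. For $|z|>r$ we have $\Lambda_k(z)\le(r/|z|)^2<1$. By closure, $z$ is regular in the limit, hence not critical. Thus $\varrho\le r$.

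*Second bound of Proposition 2.* By uniqueness, $\beta(z\omega)=\beta(z)$. Therefore $\phi_{\omega j}(z)=\phi_{1j}(z\omega)$ and $\beta(z)=\alpha+O(z^{-M})$. It follows that
$$\phi_{1j}(z)=\alpha\lambda_j\sum_{k=0}^{M-1}(1-\alpha\lambda_j)^kz^{-k-1}+O(z^{-M-1}).$$
If $\varrho\le1$, average the inequality $\Lambda<1$ over $|z|=r>1$, apply Parseval's identity, and let $r\downarrow1$. ∎

### A.2. Three Lemmas

Write $\mathbb X_m=Z_m\Sigma^{1/2}$, with $Z_m$ standard Gaussian. On the full Fock space $\mathcal F$, take creation operators $l_{mij}$ indexed by the entries of the $Z_m$, so that $l_a^*l_b=\delta_{ab}I$. The operators $x_a=l_a+l_a^*$ form a free semicircular family. The vacuum state $\tau$ is a trace on the algebra they generate.

Let $A$ be $\widehat A$ with $(Z_m)_{ij}$ replaced by $x_{mij}$, and put $\Omega(z)=z\Pi-I+\alpha A^*A$. We also write $\Sigma$ for $I_M\otimes\Sigma$.

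Split $A^*=U+V$, where $U$ and $V$ are block diagonal. Their $m$-th blocks are $n^{-1/2}\Sigma^{1/2}$ times the $p\times n$ matrices with $(j,i)$ entries $l_{mij}$ and $l^*_{mij}$, respectively. The relation $l_a^*l_b=\delta_{ab}I$ gives
$$VV^*=\Sigma,\qquad U^*HU=N^{-1}\operatorname{tr}(\Sigma H)\,I\tag{A.2}$$
for every complex $Mp\times Mp$ matrix $H$ that commutes with $\Pi$. In particular, $\|U\|,\|V\|\le K$. Fock-space factorizations of this type go back to Lehner (1999).

**Lemma 1.** *Let $(z,\beta)$ be admissible, and put $G=(z\Pi-I+\beta\Sigma)^{-1}$. If $\Lambda<1$, then $\Omega(z)$ is invertible and*
$$\|\Omega(z)^{-1}\|\le K(1+\|G\|)^4(1-\sqrt\Lambda)^{-2}.$$
*If $\Lambda=1$, then $\Omega(z)$ is not invertible.*

*Proof.* The matrix $G$ is normal, commutes with $\Pi$ and $\Sigma$, and has eigenvalues $(z\omega-1+\beta\lambda_j)^{-1}$. By (A.2) and (3.1), $\beta U^*GU=(1-\beta/\alpha)I$. Direct multiplication then shows that $\Omega_1=G^{-1}+\alpha UU^*$ satisfies
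$$\Omega_1^{-1}=G-\beta GUU^*G,\qquad \alpha\Omega_1^{-1}U=\beta GU,\qquad \alpha U^*\Omega_1^{-1}=\beta U^*G.$$
Consequently,
$$(I+\beta VU^*G)\,\Omega_1\,(I+\beta GUV^*)=\Omega_1+\alpha(VU^*+UV^*)+(\alpha-\beta)VV^*=\Omega(z).\tag{A.3}$$

Put $J=\beta V^*GU$ and $J'=\beta U^*GV$. By (A.2), $J^*J=J'J'^*=\Lambda I$. If $\Lambda<1$, the two outer factors in (A.3) have inverses
$$I-\beta V(I+J')^{-1}U^*G\qquad\text{and}\qquad I-\beta GU(I+J)^{-1}V^*.$$
With (A.1), this gives the bound.

Now let $\Lambda=1$. Then $J$ is an isometry that raises the Fock level by two. For a unit vector $\xi$ at the vacuum level, the vectors $J^k\xi$ are orthonormal. Put $y_L=\beta GU\sum_{k<L}(-J)^k\xi$. Then $\|V^*y_L\|=\sqrt L$, so $\|y_L\|\to\infty$. On the other hand,
$$(I+\beta GUV^*)y_L=\beta GU\{\xi-(-J)^L\xi\}$$
stays bounded. By (A.3), $\Omega(z)$ is not bounded below. ∎

For an operator $B$, let $\mu(B)=\min\{1,\|B^{-1}\|^{-1}\}$, with $\mu(B)=0$ if $B$ is not invertible.

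**Lemma 2.** *For any deterministic $z$, which may depend on $n$, with probability tending to one,*
$$\mu(\widehat\Omega(z))\le K\mu(\Omega(z))+n^{-1/5},\qquad \mu(\Omega(z))\le K\mu(\widehat\Omega(z))+n^{-1/5}.$$

*Proof.* We use Theorem 2.2 of Bandeira et al. (2024), in the following form. Let $H=H_0+\sum_ag_aH_a$ be a self-adjoint $k\times k$ matrix with independent standard Gaussian $g_a$. Let $H_{\rm free}=H_0\otimes I+\sum_aH_a\otimes x_a$. Put $\varsigma^2=\|\mathbb E(H-H_0)^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries of $H$. Then, for a universal $C$ and with probability at least $1-e^{-t^2}$, the Hausdorff distance between the spectra of $H$ and $H_{\rm free}$ is at most
$$C(v\varsigma)^{1/2}(\log k)^{3/4}+Cvt.$$

Linearize, as in Haagerup and Thorbjørnsen (2005):
$$\widehat{\mathcal N}=\begin{pmatrix}z\Pi-I&\alpha\widehat A^\top\\-\widehat A&I\end{pmatrix}=\begin{pmatrix}I&\alpha\widehat A^\top\\0&I\end{pmatrix}\begin{pmatrix}\widehat\Omega(z)&0\\0&I\end{pmatrix}\begin{pmatrix}I&0\\-\widehat A&I\end{pmatrix}.$$
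Define $\mathcal N$ in the same way from $A$. We have $\|A\|\le K$, and $\|\widehat A\|\le K$ with probability tending to one by the standard Gaussian norm bound. So $\|\widehat{\mathcal N}^{-1}\|^{-1}$ is within a factor $K$ of $\mu(\widehat\Omega(z))$, and likewise in the free model.

Let $H$ be the self-adjoint dilation of $\widehat{\mathcal N}$, with off-diagonal blocks $\widehat{\mathcal N}$ and $\widehat{\mathcal N}^*$. The distances from zero to the spectra of $H$ and $H_{\rm free}$ are $\|\widehat{\mathcal N}^{-1}\|^{-1}$ and $\|\mathcal N^{-1}\|^{-1}$.

Here $k\le Kn$. Also $\varsigma\le K$, since $\mathbb E\widehat A^\top\widehat A=\Sigma$ and $\mathbb E\widehat A\widehat A^\top=n^{-1}(\sum_j\lambda_j)I$. Finally $v^2\le K/n$, since $\|H-H_0\|_F^2\le Kn^{-1}\sum_ag_a^2$. Taking $t=n^{1/4}$ proves the lemma. ∎

A small singular value does not by itself imply a nearby eigenvalue. The next lemma supplies the missing control. Polynomial anti-concentration was used for a related purpose by Cook et al. (2020).

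**Lemma 3.** *Let $n\ge2$ and $\psi(z)=\log^+\|\widehat\Omega(z)^{-1}\|$. For every $r>0$, the average $\bar\psi(r)$ of $\psi$ over $|z|=r$ satisfies $\mathbb E\bar\psi(r)\le K\log N$.*

*Proof.* Let $Z$ be an $n\times p$ standard Gaussian matrix, let $H$ be any complex $p\times p$ matrix, and put $D=I+ZHZ^\top$. We first show that, for a universal $C$,
$$\mathbb E\log^+\|D^{-1}\|\le C\log N.\tag{A.4}$$
The determinant of $D$ is a polynomial in $Z$ that equals one at $Z=0$. So $D$ is almost surely invertible.

Take a set $\mathcal J$ of one or two rows of $Z$, and condition on the other rows. Then $\det D$ is a polynomial $Q$ of degree at most four in a Gaussian vector $g$ of dimension at most $2N$. By Jacobi's identity, the principal minor of $D^{-1}$ on $\mathcal J$ equals $Q(0)/Q(g)$.

Expanding $Q$ in normalized Hermite polynomials gives $|Q(0)|\le(2N+1)^2\|Q\|_{L^2}$. The Carbery–Wright (2001) inequality states that a real Gaussian polynomial of degree at most four satisfies $\mathbb P(|Q|\le\epsilon\|Q\|_{L^2})\le C\epsilon^{1/4}$. Apply it to whichever of $\operatorname{Re}Q$ and $\operatorname{Im}Q$ has the larger norm. We find that each principal minor of $B=D^{-1}$ of order one or two exceeds $t$ in modulus with probability at most $C(N^2/t)^{1/4}$.

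By rotation invariance, the same tail bound holds for $w^\top Bw$ with $w=(e_i+e_k)/\sqrt2$. If all these quantities are at most $t\ge1$ in modulus, then $|B_{ik}+B_{ki}|\le4t$ and $|B_{ik}B_{ki}|\le2t^2$. Hence $|B_{ik}|\le6t$. A union bound gives
$$\mathbb P(\|B\|>6Nt)\le CN^2(N^2/t)^{1/4},$$
and integration proves (A.4).

Now let $z^M\neq1$. Let $\widehat\Omega_m$ be $\widehat\Omega(z)$ with the mini-batches after the $m$-th set to zero. Woodbury's identity gives
$$\|\widehat\Omega_m^{-1}\|\le\|\widehat\Omega_{m-1}^{-1}\|+K\|\widehat\Omega_{m-1}^{-1}\|^2\|Z_m\|^2\|D_m^{-1}\|,$$
where $D_m=I+Z_mH_mZ_m^\top$ and $H_m=\alpha n^{-1}\Sigma^{1/2}(\widehat\Omega_{m-1}^{-1})_{mm}\Sigma^{1/2}$. Since $H_m$ is independent of $Z_m$, (A.4) yields
$$\mathbb E\log^+\|\widehat\Omega_m^{-1}\|\le2\,\mathbb E\log^+\|\widehat\Omega_{m-1}^{-1}\|+K\log N.$$
Finally, $\|\widehat\Omega_0^{-1}\|=\max_\omega|z\omega-1|^{-1}$. Because $|re^{i\vartheta}-1|\ge|\sin\vartheta|$, the average of $\log^+\|\widehat\Omega_0^{-1}\|$ over any circle $|z|=r$ is at most $M\log2$. Iterating $M$ times and applying Fubini's theorem completes the proof. ∎

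### A.3. Proof of Theorem 1

*Upper bound.* Fix $\epsilon\in(0,1)$. With probability tending to one, $\|\widehat T\|<K_1$ for a constant $K_1>\varrho+1$. By Proposition 1(b) and Lemma 1, $\mu(\Omega(z))\ge1/K_\epsilon$ on the annulus $\varrho+\epsilon\le|z|\le K_1$.

Apply Lemma 2 on a sufficiently fine net of this annulus, whose size does not grow with $n$. Since $\mu(\widehat\Omega(z))$ is 1-Lipschitz in $z$, with probability tending to one
$$\|\widehat\Omega(z)^{-1}\|\le K_\epsilon\quad\text{for all }\varrho+\epsilon\le|z|\le K_1 .\tag{A.5}$$
In particular, $\widehat\varrho<\varrho+\epsilon$.

*Lower bound.* Fix $\delta,\eta\in(0,1)$. We may assume $\varrho>\delta$. Put $r_0=\varrho-\delta$, $r_1=\varrho-\delta/2$ and $r_2=\varrho+\epsilon$.

Choose a critical $z_*$ with $|z_*|=\varrho$. By Lemmas 1 and 2, with probability tending to one,
$$\psi(z_*)\ge\tfrac15\log n.\tag{A.6}$$
By Lemma 3 and Markov's inequality, $\bar\psi(r_0)\le K\eta^{-1}\log N$ with probability at least $1-\eta$.

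Suppose these two events and (A.5) hold, and suppose $\widehat\varrho<r_0$. Then $\psi(z)=\log^+\|(zI-\widehat T)^{-1}\|$ is nonnegative and subharmonic on a neighborhood of $\{|z|\ge r_0\}$, including infinity. The Poisson inequality gives
$$\max_{|z|=r_1}\psi\le\frac{r_1+r_0}{r_1-r_0}\,\bar\psi(r_0)\le K_\delta\eta^{-1}\log N.$$
The three-circles theorem then gives
$$\psi(z_*)\le\frac{\log(r_2/\varrho)}{\log(r_2/r_1)}\max_{|z|=r_1}\psi+\max_{|z|=r_2}\psi\le\frac{2\epsilon}\delta K_\delta\eta^{-1}\log N+K_\epsilon .$$
Choose $\epsilon$ so that the coefficient of $\log N$ is below $1/10$. For large $n$ this contradicts (A.6). Hence $\limsup\mathbb P(\widehat\varrho<\varrho-\delta)\le\eta$, and $\eta$ is arbitrary. ∎

### A.4. Proof of Theorem 2

*Step 1: three identities.* Put
$$q=1-\beta,\qquad q_0=\frac{\alpha(\gamma-1)}2,\qquad d=1-\frac{\alpha(1+\gamma)}2.$$
Then $s=|q_0|$, $1-\alpha=q_0+d$ and $\alpha^2\gamma=(1-d)^2-s^2$.

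Use the expansion $(z\omega-q)^{-1}=(z^M-q^M)^{-1}\sum_{k<M}q^k(z\omega)^{M-1-k}$ and sum over $\omega$. A pair is admissible if and only if $z^M\ne q^M$ and
$$(\alpha-\beta)(z^M-q^M)=\alpha\gamma\beta q^{M-1}.\tag{A.7}$$
The same expansion gives $\Lambda=\gamma|\beta|^2S/|z^M-q^M|^2$, where $S=\sum_{k<M}|q|^{2k}|z|^{2(M-1-k)}$. Thus admissible pairs satisfy
$$\alpha^2\gamma|q|^{2M-2}\Lambda=|\alpha-\beta|^2S.\tag{A.8}$$

Next, take squared moduli in $z\omega\phi_{\omega j}=q\phi_{\omega j}+\beta$, sum, and use (3.1). This gives
$$(|z|^2-|q|^2)\Lambda=2\operatorname{Re}\{q\bar\beta(1-\beta/\alpha)\}+\gamma|\beta|^2.$$
Since $2\operatorname{Re}(q\bar\beta)=1-|q|^2-|\beta|^2$, we obtain
$$(|z|^2-|q|^2)\Lambda=h(\beta)-|q|^2,\qquad h(\beta)=1+\frac{2|\beta|^2}{\alpha}(q_0-\operatorname{Re}q).\tag{A.9}$$
Hence every admissible pair with $\Lambda=1$ satisfies $|z|^2=h(\beta)$.

*Step 2: critical points on the unit circle.* If $\Lambda=1$ and $|z|=1$, then $\operatorname{Re}q=q_0$. Therefore $|q|\ge s$ and $|\alpha-\beta|^2=|q|^2-s^2+d^2$. Equation (A.8) becomes $F(|q|^2)=0$, where
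$$\begin{aligned}F(r)&=(r-s^2+d^2)\sum_{k<M}r^k-\alpha^2\gamma r^{M-1}\\&=r^M+2d\,r^{M-1}+(\alpha^2\gamma+2d)\sum_{k=1}^{M-2}r^k+d^2-s^2 .\end{aligned}$$
When $d\ge0$, the function $F$ is strictly increasing on $[0,\infty)$.

*Step 3: the threshold equation.* Let $\gamma\ne1$ and $0<\alpha\le2/(1+\gamma)$. Then
$$\frac{F(s^2)}{\alpha^2s^{2M-2}}=\Big(\frac d\alpha\Big)^2\sum_{k<M}s^{-2k}-\gamma\tag{A.10}$$
decreases strictly in $\alpha$, from $+\infty$ to $-\gamma$. Call its zero $\alpha_c$. Expanding gives
$$(1-s^2)F(s^2)=d^2-s^{2M-2}(1-s^2-d)^2 .$$
Since $s<1-d\le1$, we have $1-s^2-d>0$. So the zero is characterized by $d=s^{M-1}(1-s^2-d)$, which rearranges to (3.2). If $\gamma=1$, then $F(s^2)=d^2$ and $\alpha_c=1$.

For $\gamma\neq1$ and $d>0$, (A.10) increases strictly with $M$, and for $M=1$ its zero is $2/(1+\sqrt\gamma)^2$. Also, $d\le s^{M-1}$ at $\alpha_c$, and $s\le|1-\gamma|/(1+\gamma)$. These facts give (3.4) and the monotonicity in $M$.

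*Step 4: $\alpha<\alpha_c$.* Here $F(s^2)>0$. By Step 2, no critical point lies on the unit circle, so $\varrho\ne1$. For small $\alpha$, (A.1) forces $\operatorname{Re}q>q_0$ at every critical point. Then $h(\beta)<1$, and so $\varrho<1$. By continuity, $\varrho<1$ throughout $(0,\alpha_c)$.

*Step 5: real critical points.* Assume $\alpha\ne1$. For real $\beta>0$ with $\beta\notin\{\alpha,1\}$, solving (A.7) for $z^M$ gives an admissible pair. By (A.8), its value of $\Lambda$ is
$$\ell(\beta)=\frac{(\alpha-\beta)^2}{\alpha^2\gamma}\sum_{k<M}\Big|1+\frac{\alpha\gamma\beta}{(1-\beta)(\alpha-\beta)}\Big|^{2k/M}.$$
This function extends continuously to a map $[0,\infty)\to[0,\infty]$. We have $\ell(0)=M/\gamma>1$, $\ell(\alpha)=0$, $\ell(1)=\infty$, and $\ell(\beta)\to\infty$ as $\beta\to\infty$.

If $\ell(\beta_0)<1$, there are therefore $0<\beta_-<\beta_0<\beta_+$ with $\ell(\beta_\pm)=1$. These give critical points with $|z|^2=h(\beta_\pm)$.

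On $(0,\infty)$, the cubic $h(\beta)=1+2\beta^2(\beta-1+q_0)/\alpha$ either increases strictly, or first decreases and then increases strictly. So $\max\{h(\beta_-),h(\beta_+)\}>h(\beta_0)$. We have shown that
$$\ell(\beta_0)<1\ \Longrightarrow\ \varrho^2>h(\beta_0).\tag{A.11}$$
Taking $\beta_0=\alpha$ gives $\varrho^2>h(\alpha)=(1-\alpha)^2+\alpha^2\gamma$. The non-strict inequality extends to $\alpha=1$ by continuity. This proves (3.3).

*Step 6: $\alpha>\alpha_c$.* Step 5 gives $\varrho>1$ when $\alpha>2/(1+\gamma)$. It does so also at $\alpha=2/(1+\gamma)$ when $\gamma\ne1$.

It remains to treat $\gamma\ne1$ and $\alpha_c<\alpha<2/(1+\gamma)$, where $F(s^2)<0$. This range excludes $\alpha=1$. Indeed, $\alpha=1$ would require $\gamma<1$, and then $d=s$ and $F(s^2)\ge s^{2M-2}(1-\gamma)>0$.

Take $\beta_0=1-q_0$, so that $h(\beta_0)=1$. If $\ell(\beta_0)\ge1$, then (A.9) gives $|z|\le1$. But then (A.8) gives
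$$\alpha^2\gamma s^{2M-2}\le d^2\sum_{k<M}s^{2k},$$
which contradicts $F(s^2)<0$. So $\ell(\beta_0)<1$, and (A.11) yields $\varrho>1$.

Continuity now gives $\varrho=1$ at $\alpha_c$. The last assertion of the theorem follows from Theorem 1 and Proposition 1(c), applied with $p=1$ and $N=M/\gamma$. ∎

### A.5. Proof of Theorem 3

By Proposition 1(b), the hypothesis holds when $\limsup\varrho<1$. By Lemmas 1 and 2, the inverses of $\Omega(1)$ and $\widehat\Omega(1)$ have norm at most $K_\delta$, the latter with probability tending to one.

Put $\widehat B=\alpha\Sigma^{1/2}\widehat\Omega(1)^{-1}\widehat A^\top$, and let $B$ be its free counterpart. By (2.1), $\widehat R_m$ equals $\sigma_\varepsilon^2/n$ times the trace of a diagonal block of $\widehat B\widehat B^\top$.

Write $\Omega^{-1}=(\Omega^*\Omega)^{-1}\Omega^*$, and approximate $1/x$ uniformly by a polynomial on a fixed compact interval in $(0,\infty)$. This reduces the comparison of $\widehat B$ and $B$ to finitely many normalized traces of words in $\Sigma$ and the matrices $\mathbb X_m^\top\mathbb X_m/n$.

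For each word, the noncrossing pairings in Wick's formula give exactly the free value. Every other pairing has fewer index loops and contributes $O(1/n)$. The variance tends to zero by the Gaussian Poincaré inequality. Using also cyclic symmetry and traciality in the free model, we get
$$\widehat R_m-\sigma_\varepsilon^2N^{-1}(\operatorname{tr}\otimes\tau)(B^*B)\to0\quad\text{in probability}.$$

Let $\xi$ be a unit vector at the vacuum level of $\mathbb C^N\otimes\mathcal F$. Then $V\xi=0$. Hence $A^*\xi=U\xi$ and $(I+\beta VU^*G)U\xi=U\xi$. By (A.3),
$$\alpha\Omega(1)^{-1}A^*\xi=(I+\beta GUV^*)^{-1}\beta GU\xi=\beta GU(I+J)^{-1}\xi.$$
Since $VV^*=\Sigma$, and since the vectors $J^k\xi$ are orthogonal with squared norms $\Lambda(1)^k$,
$$\|B\xi\|^2=\|J(I+J)^{-1}\xi\|^2=\sum_{k\ge1}\Lambda(1)^k=\frac{\Lambda(1)}{1-\Lambda(1)}.$$
Averaging over an orthonormal basis of the vacuum level completes the proof. ∎

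### A.6. Proof of Theorem 4

Let $\alpha=\alpha_c$. If $\gamma=1$, the pair $(z,\beta)=(1,1)$ is admissible with $\Lambda=1$, so $z=1$ is critical.

Let $\gamma\ne1$. Since $\varrho=1$, a critical point lies on the unit circle. Because $F(s^2)=0$ and $F$ is strictly increasing, Step 2 of Appendix A.4 forces $q=q_0$ at every such point. Equation (A.7) then reads
$$z^M-q_0^M=-\alpha\gamma(1-q_0)q_0^{M-1}/d .$$
So $z^M=\pm1$. As $|q_0|<1$, its sign is that of $-q_0^{M-1}$. Criticality depends only on $z^M$. Hence $z=1$ is critical exactly when $q_0<0$ and $M$ is even, that is, when $\gamma<1$ and $M$ is even.

Now let $\alpha\uparrow\alpha_c$. By closure, every limit point of $\beta(1)$ is admissible at $\alpha_c$, with $\Lambda\le1$. If $z=1$ is critical at $\alpha_c$, it is not regular there. So $\Lambda(1)\to1$, which proves (a). Otherwise $z=1$ is regular at $\alpha_c$, and the implicit function theorem proves (b). ∎

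## REFERENCES

Bandeira, A. S., Cipolloni, G., Schröder, D., and van Handel, R. (2024), "Matrix concentration inequalities and free probability II. Two-sided bounds and applications," arXiv:2406.11453.

Carbery, A., and Wright, J. (2001), "Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$," *Mathematical Research Letters*, 8, 233–248.

Collins, B., Kitagawa, Y., Miyagawa, A., Yuan, W., and Zhong, P. (2026), "Brown measures and spectral convergence for arbitrary GUE polynomials," arXiv:2611.12785.

Cook, N. A., Guionnet, A., and Husson, J. (2020), "Spectrum and pseudospectrum for quadratic polynomials in Ginibre matrices," arXiv:2008.08833.

De Sa, C., Ahle, T. D., Bulatov, Y., and Ré, C. (2026), "Stochastic optimization under power-law spectra: Tight bounds and shuffling analysis," arXiv:2609.36271.

Gürbüzbalaban, M., Ozdaglar, A., and Parrilo, P. A. (2019), "Convergence rate of incremental gradient and incremental Newton methods," *SIAM Journal on Optimization*, 29.

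Haagerup, U., and Larsen, F. (2000), "Brown's spectral distribution measure for R-diagonal elements in finite von Neumann algebras," *Journal of Functional Analysis*, 176.

Haagerup, U., and Thorbjørnsen, S. (2005), "A new application of random matrices: $\mathrm{Ext}(C^*_{\rm red}(F_2))$ is not a group," *Annals of Mathematics*, 162.

Han, Y. (2026a), "Brown measure convergence for the spectrum of polynomials in Ginibre matrices," arXiv:2606.01664.

Han, Y. (2026b), "Universality of Brown measure convergence for non-Gaussian matrix polynomials with adjoints," arXiv:2611.20657.

Lee, K., Cheng, A., Paquette, E., and Paquette, C. (2022), "Trajectory of mini-batch momentum: Batch size saturation and convergence in high dimensions," *NeurIPS*.

Lehner, F. (1999), "Computing norms of free operators with matrix coefficients," *American Journal of Mathematics*, 121.

Lodhia, A. (2019), "Harmonic means of Wishart random matrices," arXiv:1905.02357.

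Lok, J., Sonthalia, R., and Rebrova, E. (2024), "Error dynamics of mini-batch gradient descent with random reshuffling for least squares regression," arXiv:2406.03696.

Mishchenko, K., Khaled, A., and Richtárik, P. (2020), "Random reshuffling: Simple analysis with vast improvements," *NeurIPS*.

Paquette, C., Lee, K., Pedregosa, F., and Paquette, E. (2021), "SGD in the large: Average-case analysis, asymptotics, and stepsize criticality," arXiv:2102.04396.

Qi, H., Wang, F., and Wang, H. (2023), "Statistical analysis of fixed mini-batch gradient descent estimator," arXiv:2304.06564.

Silverstein, J. W., and Bai, Z. D. (1995), "On the empirical distribution of eigenvalues of a class of large dimensional random matrices," *Journal of Multivariate Analysis*, 54.

Valeyre, S. (2026), "Critical step size of stochastic gradient descent for a linear neuron: An exact solution and the role of the input spectrum," arXiv:2611.30880.

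Zhong, P. (2021), "Brown measure of the sum of an elliptic operator and a free random variable in a finite von Neumann algebra," arXiv preprint.
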